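\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{{\it Proof.}}{\hspace*{\fill}$\Box$\par\vspace{4mm}}

\title{A duopoly preemption game with alternative technologies: an equal-area rule in place of rent equalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers two identical firms that choose both when to invest and which technology to adopt, with demand following a geometric Brownian motion. Such games are usually solved by rent equalization, a continuous-time method meant to represent very frequent moves. We restrict the first investment to a time grid and study the symmetric subgame perfect equilibria as the grid becomes fine, assuming that following is better than investing simultaneously. For interchangeable technologies, the payoffs converge to the continuous-time payoff. For different technologies they need not. If demand starts low and an unchallenged leader would not invest before the rent equalization point, an equal-area rule gives a lower bound for the investment threshold, which is attained under a crossing condition. For two technologies satisfying explicit inequalities, \emph{every} symmetric equilibrium leads in the limit to investment strictly before rents can be equalized. Moreover, with non-vanishing probability both firms adopt a technology that a sole leader would reject. This happens on open sets of parameters in the model of Dahl and Stokkereit with unequal profit rates, where the firms may keep an arbitrarily small fraction of the rent equalization payoff.
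\end{abstract}

\section{Introduction}

This paper asks what two identical firms do in a preemption game when the first mover must pick a technology as well as a date. The model comes from Dahl and Stokkereit~\cite{DS}. They offer the firms two investments, but then make these interchangeable, so that only the follower has a real choice. They find an asymmetric equilibrium and leave open how equal firms would act in practice. We give the choice back to the leader, allow the first investment at the dates $0,\Delta,2\Delta,\dots$, and study the symmetric equilibria as $\Delta\to0$.

The standard prediction is due to Fudenberg and Tirole~\cite{FT}. Investment occurs at the first demand level $z_P$ where leading and following are equally good, and the firms do not invest simultaneously there. The strategies behind this prediction were designed to capture the limit of discrete-time play. We confirm their payoff when the technologies are interchangeable (Proposition~\ref{prop:same}). Our main finding is that they can miss the limit when the technologies differ.

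The reason is as follows. If its rival is likely to invest today, a firm favors the technology that does best under simultaneous investment. If this technology leaves little to a follower, waiting becomes less attractive, which justifies the rival's haste. A calm regime and a rush can then both be self-confirming at the same demand level. Small movements in demand let one regime invade the other. The direction of the invasion is decided by the signed area between the diagonal and the graph of a one-period equilibrium map.

Our three theorems concern low initial demand. They assume that following beats simultaneous investment, and that an unchallenged leader would wait at least until $z_P$.
\begin{itemize}
\item For any number of technologies, an equal-area rule defines a level $b^-\le z_P$ below which nobody invests in the limit. Under a crossing condition, $b^-$ is the threshold of the worst symmetric equilibrium (Theorem~\ref{thm:general}).
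\item For two technologies satisfying explicit inequalities, all symmetric equilibria, Markov or not, lead in the limit to investment in an interval $[b^-,b^+]$ with $b^+<z_P$. Each end is a zero of an area function, and is attained if that function changes sign there. The probability of simultaneous investment stays bounded away from zero (Theorem~\ref{thm:two}).
\item This occurs on open sets of parameters in the model of \cite{DS} with unequal profit rates. We compute the resulting loss in a regime with a high monopoly benefit. It can be arbitrarily close to the whole rent equalization payoff (Theorem~\ref{thm:DS}).
\end{itemize}

\subsection{Literature overview}

The method of \cite{FT} was carried over to stochastic games by Thijssen et al.~\cite{THK} and Riedel and Steg~\cite{RS}. Steg~\cite{StegSym} constructs symmetric equilibria when first and second mover advantages alternate, and links their payoffs to optimal stopping of the minimum of the leader's and the follower's payoff. Further mixed equilibria are found by Dai et al.~\cite{DJW} and Christensen and Oli\'u~\cite{CO}. These papers work in continuous time, with one way of investing. A choice between projects is studied by D\'ecamps et al.~\cite{DMV} for a single firm, and by Nishihara and Ohyama~\cite{NO} for a continuous-time duopoly.

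The closest earlier result is that of Steg~\cite{StegDisc}. He proves, for the deterministic game with one technology, that the preemption equilibrium is the limit of the symmetric equilibria on fine grids. We know of no corresponding analysis with uncertainty and a choice of technology.

Several of our tools come from elsewhere. For recursions in population dynamics with two stable states, Wang et al.~\cite{WKN} show that a signed area gives the direction of a travelling wave. This is an analogue of Maxwell's rule for phase transitions. We use compactly supported barriers in the spirit of \cite{AW}, the sliding method \cite{BN}, and the relaxed limits of \cite{BP}. In coordination games, equilibria have been selected by travelling waves \cite{Hof}, by small shocks \cite{BFP} and by potentials \cite{FMP}. All the spreading results that we need are proved below.

\subsection{Structure of the paper}

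Section~\ref{sec:model} presents the model. Section~\ref{sec:payoff} introduces the payoff functions, the rent equalization point and the areas. In Section~\ref{sec:game} we define the game, prove the spreading lemmas and then derive the main results. Section~\ref{sec:concl} concludes.

\section{The model}\label{sec:model}

Demand follows
\[
dZ_t=\alpha Z_t\,dt+\sigma Z_t\,dB_t ,
\]
where $B$ is a Brownian motion and $\sigma>0$. The interest rate is $r>\max\{\alpha,0\}$, and $\gamma>1$ solves $\frac12\sigma^2\gamma(\gamma-1)+\alpha\gamma=r$. Profit rates are measured in units of $r-\alpha$, so a perpetual profit rate $\pi$ is worth $\pi z$ when demand is $z$.

Each of two firms may invest once, in one of the technologies $k=1,\dots,K$, and earns nothing until then. Technology $k$ costs $\mathcal I_k>0$ and gives a random profit rate $\pi_k>0$ with mean $m_k$. The $\pi_k$ take finitely many values and are independent of each other and of $B$.

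A firm that invests alone in $k$ becomes the leader. It reveals $\pi_k$ and earns an extra profit rate $\xi_k\ge0$ until the follower invests. The follower may copy at the cost $(1-\theta_k)\mathcal I_k$, where $\theta_k\in(0,1)$, or try another technology at its full cost. Simultaneous investors get no monopoly benefit, information or discount.

\begin{remark}
In \cite{DS} there are two technologies, each profit rate has two values, and $\mathcal I$, $\theta$ and $\xi$ do not depend on $k$. The analysis there also takes $\pi_1$ and $\pi_2$ to have the same distribution.
\end{remark}

\section{The payoff functions}\label{sec:payoff}

\subsection{The Cournot case, the follower and the leader}

A firm that adopts $k$ while its rival also invests gets $C_k(z)=m_kz-\mathcal I_k$. If the leader adopts $k$, the follower and the leader get
\begin{align*}
F_k(z)&=E\Big[\sup_\tau E_z\big[e^{-r\tau}\max\{\pi_kZ_\tau-(1-\theta_k)\mathcal I_k,\ \max_{j\ne k}C_j(Z_\tau)\}\,\big|\,\pi_k\big]\Big],\\
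L_k(z)&=C_k(z)+\xi_k\big(z-E_z[e^{-r\tau_k}Z_{\tau_k}]\big).
\end{align*}
Here $\tau_k$ is the first entry into the follower's stopping region. We put $L=\max_kL_k$, and call $k$ \emph{leader-optimal} at $z$ if $L_k(z)=L(z)$. For a probability vector $\lambda$ we write $F_\lambda=\sum_k\lambda_kF_k$.

These functions are continuous, and are bounded above by a multiple of $z$ that we denote by $S(z)$. We have $C_k\le L_k$ and $F_k>0$, and $L<0$ near $0$. As an average of optimal stopping values, $F_k$ is $r$-excessive. In particular, $F_k(z)z^{-\gamma}$ is nonincreasing. Throughout the paper we assume
\begin{equation}\tag{A1}\label{A1}
F_j(z)>C_k(z)\quad\text{for all } j,\ k\text{ and }z>0 .
\end{equation}
This holds in the case analyzed in \cite{DS}, where $F_j\ge C_k+\theta\mathcal I$.

\subsection{The rent equalization point: $z_P$}

Define
\[
z_P=\inf\{z: F_k(z)\le L(z)\text{ for some leader-optimal }k\},\qquad U_b(z)=L(b)(z/b)^\gamma .
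\]
By continuity, $z_P$ is the first level at which $F_\lambda=L$ for a mixture $\lambda$ of leader-optimal technologies. For $z<b$, $U_b(z)$ is the value of receiving $L(b)$ when demand reaches $b$. We call $U_{z_P}$ the \emph{rent equalization payoff}. Except in Proposition~\ref{prop:same}, we assume that
\begin{equation}\tag{A2}\label{A2}
z_P<\infty\quad\text{and}\quad L(z)z^{-\gamma}\text{ is strictly increasing on }(0,z_P].
\end{equation}
Thus a leader who could not be preempted would not invest before $z_P$.

\begin{remark}\label{rem:FT}
Symmetric strategies of the kind used in \cite{FT,THK,RS,DS} support no threshold $b<z_P$, even with mixing over technologies. At the threshold, such firms invest with probability $p$ in each of infinitely many instantaneous rounds (possibly in the limit $p\downarrow0$), drawing the technology from some $\lambda$. Each gets
\[
v=\frac{D+(1-p)F_\lambda}{2-p},\qquad D=\sum_k\lambda_k\big((1-p)L_k+pC_k\big)\le L .
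\]
Staying out gives $F_\lambda$, so equilibrium requires $F_\lambda\le v\le D$. Investing just before $b$ gives almost $L$, so $v\ge L$. Hence $D=L\ge F_\lambda$. Only leader-optimal technologies are therefore used, and $b\ge z_P$.
\end{remark}

\subsection{Combining the expressions}

Consider one period in which demand is $z$ and each firm gets $u$ if nobody invests. A mixed action consists of an investment probability $p$ and a distribution $\lambda$ over technologies. This finite symmetric game has a symmetric equilibrium. Let $\Phi^-(z,u)$ and $\Phi^+(z,u)$ be its lowest and highest symmetric equilibrium payoffs.

\begin{lemma}\label{lem:stage}
Let $(p,\lambda)$ be a symmetric equilibrium with payoff $v$.
\begin{enumerate}
\item[(i)] We have $p<1$ and $v=u+p(F_\lambda-u)$. If $u\ge L$, then $p=0$. If $u<L$, then $\max_kC_k\le v\le L$, and the odds $q=p/(1-p)$ satisfy
\[
\frac{L-u}{\max_{j,k}(F_j-C_k)}\le q\le\frac{L-u}{\min_{j,k}(F_j-C_k)} .
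\]
\item[(ii)] $\Phi^-$ is lower and $\Phi^+$ is upper semicontinuous in $(z,u)$. Both are nondecreasing in $u$.
\item[(iii)] For each compact $Q\subset(0,z_P)$ there are $c,\varepsilon>0$ such that, on $Q$, every $k$ with $L_k\ge L-c$ has $F_k\ge L+2c$, and only such $k$ are used when $u>L-\varepsilon$. In particular, $\Phi^-(z,u)>u$ for $z\in Q$ and $L-\varepsilon<u<L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Investing in $k$ pays $(1-p)L_k+pC_k$, and waiting pays $(1-p)u+pF_\lambda$. By \eqref{A1}, waiting is strictly better if $p=1$, and also if $p>0$ and $u\ge L$. If $u<L$, then $p=0$ is not an equilibrium. In that case the equilibrium condition is
\begin{equation}\label{eq:indiff}
u=\max_k(L_k+qC_k)-qF_\lambda,\qquad\text{with $\lambda$ carried by the maximizers,}
\end{equation}
and $v=\max_k((1-p)L_k+pC_k)$. The bounds follow.

(ii) The equilibrium correspondence has a closed graph, which gives the semicontinuity. For fixed $z$, let $\Omega(q)$ be the set of $u$ allowed by \eqref{eq:indiff}. This correspondence is locally bounded, has a closed graph and takes intervals as values, so it has the intermediate value property. Also $\Omega(0)=\{L\}$, and $\max\Omega(q)\to-\infty$ as $q\to\infty$. Let $u<u'\le L$. For any equilibrium at $u$ there is then one at $u'$ with weakly smaller odds. For any equilibrium at $u'$ there is one at $u$ with weakly larger odds. Since $v$ is nonincreasing in $q$, both $\Phi^\pm$ are nondecreasing up to $L$. From $L$ onwards they equal $u$.

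(iii) For each $k$, $\max\{F_k-L,L-L_k\}$ is continuous and positive on $Q$. This gives $c$. By \eqref{eq:indiff}, a technology in use has $L-L_k\le q\max_{i,j}(C_i-C_j)$. By (i), this is at most $c$ when $L-u$ is small.
\end{proof}

The areas that govern the game are
\[
H^\pm(z,w)=\int_w^{L(z)}\big(\Phi^\pm(z,u)-u\big)\,du .
\]
They vanish for $w\ge L(z)$.

\section{The stochastic game}\label{sec:game}

\subsection{Defining the game}

At each date $n\Delta$, as long as nobody has invested, the firms simultaneously choose mixed actions as Borel functions of the history $(Z_0,Z_\Delta,\dots,Z_{n\Delta})$. The first investment ends the game, with the payoffs of Section~\ref{sec:payoff} discounted to time $0$. These payoff functions do not depend on $\Delta$. If nobody ever invests, both firms get $0$.

A \emph{symmetric equilibrium} is a strategy that is a best reply to itself after every history. We write $V$ for its payoff at a history, and $W$ for the discounted expectation of $V$ at the next date. Let
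\[
Tf(z)=e^{-r\Delta}E_z[f(Z_\Delta)].
\]
Then $Tz^\gamma=z^\gamma$ and $TS=e^{-(r-\alpha)\Delta}S$.

\begin{lemma}\label{lem:extreme}
\begin{enumerate}
\item[(i)] Let $v$ be Borel with $0\le v\le S$. If $v(z)$ is a symmetric one-period equilibrium payoff at $(z,Tv(z))$ for each $z$, then $v$ is the payoff of a symmetric Markov equilibrium.
\item[(ii)] There are such functions $v^\pm_\Delta=\Phi^\pm(\cdot,Tv_\Delta^\pm)$ for which every symmetric equilibrium satisfies $v^-_\Delta\le V\le v^+_\Delta$ and $Tv^-_\Delta\le W\le Tv^+_\Delta$ after every history.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The mixed actions that yield $v(z)$ form a Borel set with nonempty compact sections, so there is a Borel selection. Against this selection, $v$ solves the Bellman equation for a best reply. Since $T^nS\to0$, the selection is a best reply to itself.

(ii) Never investing gives at least $0$, so $0\le V\le S$. The action at each history is a one-period equilibrium at $(z,W)$, so $\Phi^-(z,W)\le V\le\Phi^+(z,W)$. Iterate $f\mapsto\Phi^-(\cdot,Tf)$ from $0$ and $f\mapsto\Phi^+(\cdot,Tf)$ from $S$. By Lemma~\ref{lem:stage}, the first sequence increases, the second decreases, and they enclose $V$. By semicontinuity, their limits are fixed points.
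\end{proof}

A \emph{family} consists of one symmetric equilibrium for each small $\Delta$. Limits are taken as $\Delta\to0$, and terms $o(1)$ are uniform over histories whose current demand lies in the stated set. Given the initial demand, we say that
\begin{itemize}
\item the game \emph{ends by} $b$ if the probability that demand exceeds $b$ before the first investment tends to $0$;
\item \emph{coordination fails} if, with probability bounded away from $0$, both firms invest on the same date, at a demand below $z_P$, in technologies that are not leader-optimal.
\end{itemize}
A family has \emph{threshold} $b$ if the following holds for every initial demand $z<b$ and every $\varepsilon>0$. The payoff tends to $U_b(z)$, nobody invests below $b-\varepsilon$ for small $\Delta$, and the game ends by $b+\varepsilon$.

\subsection{How payoff bounds spread}

In this subsection, $\Phi(z,u)$ is any locally bounded Borel function that is nondecreasing in $u$, and $\Phi_*$ is its lower semicontinuous envelope. Given $z_0>0$ and a function $\psi$ on $\mathbb R$, put
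\[
N_\delta=\{z:|\ln(z/z_0)|<\delta\},\qquad \psi_a(z)=\psi\Big(\frac{\ln(z/a)}{\sigma\sqrt\Delta}\Big).
\]
A positive area produces a narrow bump that sustains itself and can be moved.

\begin{lemma}\label{lem:bump}
Let $\ell<w'<w$ satisfy $\Phi_*(z_0,w)\le w$ and
\[
\int_u^w(\Phi_*(z_0,x)-x)\,dx>0\quad\text{for all }u\in[\ell,w'].
\]
For every small enough $\delta>0$ there are $c>0$ and a Borel function $\psi:\mathbb R\to[\ell,w-\delta]$, equal to $\ell$ outside a bounded set and with $\sup\psi>w'$, such that the following holds for small $\Delta$. If $a,a'\in N_\delta$, $|\ln(a'/a)|\le c\sqrt\Delta$, $|f|\le S$, and $f\ge\psi_a$ on $N_{2\delta}$, then
\[
\max\{\ell,\Phi(z,Tf(z))\}\ge\psi_{a'}(z)\quad\text{for all }z .
\]
\end{lemma}

\begin{proof}
There are two steps.

\begin{enumerate}
\item \emph{Constructing the bump.} Put
\[
g(x)=\max\Big\{\ell,\ \min\big\{w-\delta,\ \inf_{z\in N_{2\delta}}\Phi(z,x-\delta)\big\}\Big\}.
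\]
This function is nondecreasing. As $\delta\downarrow0$ it increases to a limit that is at least $\Phi_*(z_0,x)$ for $x\le w$. Hence, for small $\delta$, $\int_u^w(g(x)-x)\,dx>0$ for all $u\in[\ell,w']$. For the rest of this step we translate the payoff axis so that $\ell=0$. Let $\Gamma(u)=\int_0^ug$ and $\Pi(u)=\Gamma(u)-u^2/2$. Then $\Gamma$ is convex and Lipschitz, and $\Pi(w)>\max_{[0,w']}\Pi$.

Let $J$ and $J_0$ be the centered normal densities with variances $1$ and $1/2$, so that $J=J_0*J_0$. For $R>0$ and $\varphi\in L^2(\mathbb R)$, define
\[
\mathcal E(\varphi)=\int_{-R}^R\Gamma(J_0*\varphi)\,dy-\tfrac12\|\varphi\|^2 .
\]
The integral is weakly sequentially continuous and grows at most linearly in $\|\varphi\|$, so $\mathcal E$ has a maximizer $\varphi$. Put $\psi=\mathbf 1_{[-R,R]}\,g(J_0*\varphi)$ and $\tilde\varphi=J_0*\psi$. By convexity of $\Gamma$ and symmetry of $J_0$,
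\[
\mathcal E(\tilde\varphi)-\mathcal E(\varphi)\ge\langle\tilde\varphi,\tilde\varphi-\varphi\rangle-\tfrac12\|\tilde\varphi\|^2+\tfrac12\|\varphi\|^2=\tfrac12\|\tilde\varphi-\varphi\|^2 .
\]
Thus $\tilde\varphi=\varphi$, and
\begin{equation}\label{eq:bump}
\psi=g(J*\psi)\quad\text{on }[-R,R].
\end{equation}
Since $\|J_0*\varphi\|\le\|\varphi\|$, we have, as $R\to\infty$,
\[
\int_{-R}^R\Pi(J*\psi)\,dy\ge\mathcal E(\varphi)\ge\mathcal E(w\mathbf 1_{[-R,R]})\ge2R\,\Pi(w)-O(1).
\]
If $\psi\le w'$, the left side is at most $2R\max_{[0,w']}\Pi$. Hence $\sup\psi>w'$ for large $R$. We fix such an $R$.

\item \emph{Moving the bump.} Let $y=\ln(z/a')/(\sigma\sqrt\Delta)$. The claim is trivial if $|y|>R$. Otherwise $z\in N_{3\delta/2}$ for small $\Delta$. Starting from $z$, the variable $\ln(Z_\Delta/a)/(\sigma\sqrt\Delta)$ is normal with variance $1$, and its mean is within $c/\sigma+O(\sqrt\Delta)$ of $y$. Its law is therefore within $O(c+\sqrt\Delta)$ of $N(y,1)$ in total variation. The event $Z_\Delta\notin N_{2\delta}$ and the discounting contribute $o(1)$, uniformly. Hence $Tf(z)\ge(J*\psi)(y)-\delta$ if $c$ and $\Delta$ are small. The definition of $g$ and \eqref{eq:bump} now give $\max\{\ell,\Phi(z,Tf(z))\}\ge\psi(y)$.
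\end{enumerate}
\end{proof}

We call a continuous function $w$ a \emph{floor} for $\Phi$ at $z_0$ if
\begin{enumerate}
\item[(F1)] $\Phi_*(z_0,w(z_0))\le w(z_0)$;
\item[(F2)] $\int_u^{w(z_0)}(\Phi_*(z_0,x)-x)\,dx>0$ for all $u<w(z_0)$;
\item[(F3)] for some $\varepsilon>0$, $\Phi_*(z,u)>u$ whenever $|z-z_0|<\varepsilon$ and $w(z)-\varepsilon<u<w(z)$.
\end{enumerate}
We call $w$ a \emph{ceiling} if $-w$ is a floor for the mirrored map $-\Phi(z,-u)$. For functions $v_\Delta$, let $\underline v(z)$ and $\overline v(z)$ be the lower and upper limits of $v_\Delta(z')$ as $(\Delta,z')\to(0,z)$. If $|v_\Delta|\le S$, the corresponding limits of $Tv_\Delta$ lie between $\underline v$ and $\overline v$.

\begin{lemma}\label{lem:spread}
Let $|v_\Delta|\le S$ and $v_\Delta=\Phi(\cdot,Tv_\Delta)$.
\begin{enumerate}
\item[(i)] $\underline v(z)\ge\Phi_*(z,\underline v(z))$ for all $z$.
\item[(ii)] If $w$ is a floor at $z_0$, then $z_0$ has a neighborhood in which the inequality $\underline v\ge w$ holds either everywhere or nowhere. Hence, if $w$ is a floor at all points of an interval and $\underline v\ge w$ at one of them, then $\underline v\ge w$ on the whole interval.
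\end{enumerate}
The mirrored statements hold for $\overline v$ and ceilings.
\end{lemma}

\begin{proof}
Part (i) follows from the monotonicity of $\Phi$ and the observation before the lemma.

For (ii), apply Lemma~\ref{lem:bump} with the levels $w(z_0)$, $w'=w(z_0)-\varepsilon/2$ and some $\ell<\min\{w',-S(z_0)\}$. Take $\delta$ so small that $-S>\ell$ on $N_{2\delta}$. Let $N\subset N_\delta$ be an open interval around $z_0$ on which $|z-z_0|<\varepsilon$ and $|w-w(z_0)|<\min\{\delta,\varepsilon/2\}$.

Suppose that $\underline v(a)\ge w(a)$ for some $a\in N$. Then $\underline v(a)>w(z_0)-\delta$. The set where $\psi_a>\ell$ shrinks to $a$, so $v_\Delta\ge\psi_a$ on $N_{2\delta}$ for small $\Delta$. Repeated use of Lemma~\ref{lem:bump} gives $v_\Delta\ge\psi_{a'}$ on $N_{2\delta}$ for every $a'\in N_\delta$. Therefore $\underline v>w'>w-\varepsilon$ on $N$. By (i) and (F3), $\underline v\ge w$ on $N$.
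\end{proof}

\subsection{From payoff bounds to outcomes}

\begin{lemma}\label{lem:outcome}
Consider a family of symmetric equilibria.
\begin{enumerate}
\item[(i)] Let $b\le z_P$ and $L(b)>0$. Suppose that $W\ge L-o(1)$ on compact subsets of $(0,b)$. Then, on $(0,b_0]$ for each $b_0<b$, we have $V\ge U_b-o(1)$, and $W>L$ for small $\Delta$.
\item[(ii)] Let $b'<b''$ and $c>0$. Suppose that $W\le L-c$ on $[b',b'']$ for small $\Delta$. Then, from any $z<b'$, the game ends by $b''$ and
\[
V\le z^\gamma\sup_{y\le b''}L(y)y^{-\gamma}+o(1).
\]
\item[(iii)] If the game starts from $z<b<z_P$ and ends by $b$, then coordination fails.
\end{enumerate}
Part (i) uses only that $0\le V\le S$ and $V\ge\Phi^-(z,W)$.
\end{lemma}

\begin{proof}
We begin with a comparison principle. Let $b'<b''$. Let $d$ be a function of histories, bounded by a fixed multiple of $z+z^\gamma$, and write $Td$ for its discounted expectation at the next date. Suppose that $d\le\max\{0,Td\}$ on $(0,b')$ and $d\le o(1)$ on $[b',b'']$. Let $M$ be the supremum of $d^+$ over histories with $z\le b''$. Steps from below $b'$ to above $b''$ contribute $o(\Delta)$ to $Td$, so
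\[
M\le\max\{o(1),\ e^{-r\Delta}M+o(\Delta)\}.
\]
Hence $M\to0$.

\begin{enumerate}
\item[(i)] Take $b_0<b'<b''<b$ with $L(b')>0$. For small $\Delta$ we have $V\ge W$ on $(0,b'']$. Near $0$ this holds because $L<0\le W$, and elsewhere by Lemma~\ref{lem:stage}(iii). By \eqref{A2}, $L\ge U_{b'}$ on $[b',b'']$. The principle therefore applies to $d=U_{b'}-V$. It follows that both $V$ and $W$ are at least $U_{b'}-o(1)$ on $(0,b_0]$, where $U_{b'}-L$ is bounded away from $0$. Finally, let $b'\uparrow b$.

\item[(ii)] Lemma~\ref{lem:stage}(i) gives $V\le\max\{W,L\}$. The principle therefore applies to $d=V-z^\gamma\sup_{y\le b''}L(y)y^{-\gamma}$. The same lemma gives $p\ge p_0>0$ on $[b',b'']$. Fix an integer $n$. After first reaching the midpoint of this interval, demand stays in it for the next $n$ dates with probability tending to $1$. The game survives these dates with probability at most $(1-p_0)^{2n}$. Since $n$ is arbitrary, the game ends by $b''$.

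\item[(iii)] Take $\bar b\in(b,z_P)$. Investment requires $L>W\ge0$. Up to $\bar b$ it is therefore confined to a compact set $Q\subset(0,z_P)$, on which $p$ is bounded away from $1$. Let $c,\varepsilon$ be given by Lemma~\ref{lem:stage}(iii). Along a demand path, let $(p_n,\lambda_n)$ be the action prescribed at date $n\Delta$ if nobody has invested. Let $\nu$ be the first $n$ at which either $Z_{n\Delta}>\bar b$, or $p_n>0$ and $F_{\lambda_n}<L+c$.

For $n<\nu$ we have $V_n-W_n\ge cp_n$. Since $0\le V\le S$, telescoping gives
\[
E\sum_{n<\nu}e^{-rn\Delta}p_n\le S(z)/c .
\]
The event $\{b<\max_{t\le1}Z_t<\bar b\}$ has some probability $2\eta>0$. By Markov's inequality, there is a constant $M'$ independent of $\Delta$ such that $\sum_{n<\nu,\,n\Delta\le1}p_n\le M'$ on a part $E'$ of this event of probability at least $\eta$. Given a path in $E'$, the game survives all the dates in this sum with probability at least some $\eta'>0$. Since the game ends by $b$, we get $P(E',\nu\Delta>1)\to0$.

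On $E'\cap\{\nu\Delta\le1\}$ we have $p_\nu>0$ and $F_{\lambda_\nu}<L+c$. Hence $\lambda_\nu$ gives weight at least $c/(L+2c)$ to technologies with $L_k<L-c$. Their use implies $W_\nu\le L-\varepsilon$, so $p_\nu$ is bounded away from $0$. The probability that both firms adopt such technologies at date $\nu\Delta$ is thus bounded away from $0$.
\end{enumerate}
\end{proof}

\subsection{The case with interchangeable technologies}

In the setting analyzed in \cite{DS}, the continuous-time method gives the right limit. The payoff $U$ below is that of the symmetric equilibrium in \cite{StegSym}, and the limiting probability is the one used on the preemption intervals in \cite{DS}.

\begin{proposition}\label{prop:same}
Assume \eqref{A1}, and that all technologies have the same payoff functions $L,F,C$. Let $U(z)=\sup_\tau E_z[e^{-r\tau}\min\{L,F\}(Z_\tau)]$. In every family, $V\to U$ locally uniformly. The investment probability tends to $(L-F)/(L-C)$ where $L>F$, and to $0$ elsewhere.
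\end{proposition}

\begin{proof}
The function $U$ is continuous and $r$-excessive, and $\min\{L,F\}\le U\le F$. By Lemma~\ref{lem:stage}(i), $v^+_\Delta\le\max\{Tv^+_\Delta,U\}$. Hence
\begin{equation}\label{eq:excessive}
(v_\Delta^+-U)^+\le T(v_\Delta^+-U)^+\le\dots\le T^nS\to0\qquad(n\to\infty).
\end{equation}
Thus $Tv^-_\Delta\le F$, which gives $v^-_\Delta\ge Tv^-_\Delta$. Since $\Phi^-(z,u)>u$ for $u<\min\{L,F\}$, Lemma~\ref{lem:spread}(i) gives $\underline v^-\ge\min\{L,F\}$. Round a bounded stopping time $\tau$ of $B$ up to the grid. Optional stopping and Fatou's lemma give $\underline v^-(z)\ge E_z[e^{-r\tau}\underline v^-(Z_\tau)]$. Hence $\underline v^-\ge U$, and both $V$ and $W$ converge to $U$. The last claim follows from $p=(L-W)^+/((L-W)^++F-C)$.
\end{proof}

\subsection{The case with any number of technologies}

Let
\[
b^-=\inf\{z<z_P:\ H^-(z,w)\le0\text{ for some }w<L(z)\},
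\]
with $b^-=z_P$ if the set is empty. Put
\begin{align*}
\mathcal B^-&=\{z>0:\ H^-(z,w)<0\text{ for some }w<L(z)\},\\
\mathcal B^+&=\{z<z_P:\ H^+(z,w)>0\text{ for all }w<L(z)\}.
\end{align*}
By Lemma~\ref{lem:stage}(i), $\Phi^-(z,u)>u$ when $u<\min\{L,F_1,\dots,F_K\}$. Hence $b^->0$, and $L$ is positive at $b^-$ and on $\mathcal B^-$.

\begin{theorem}\label{thm:general}
Assume \eqref{A1} and \eqref{A2}.
\begin{enumerate}
\item[(i)] In every family of symmetric equilibria, $\liminf V\ge U_{b^-}(z)$ for $z<b^-$. For each $\varepsilon>0$, nobody invests below $b^--\varepsilon$ when $\Delta$ is small.
\item[(ii)] If $\mathcal B^-$ contains open intervals arbitrarily close to $b^-$, then the worst equilibria, with payoffs $v^-_\Delta$, have threshold $b^-$.
\item[(iii)] If $\mathcal B^-\cap\mathcal B^+$ contains open intervals arbitrarily close to $b$, then some family of symmetric Markov equilibria has threshold $b$.
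\item[(iv)] In a family with threshold $b<z_P$, coordination fails from every initial demand below $b$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (iv) follows from Lemma~\ref{lem:outcome}(iii). We prove the other parts in turn.

\begin{enumerate}
\item \emph{Nobody invests before $b^-$.} By Lemma~\ref{lem:stage} and the definition of $b^-$, $L$ is a floor for $\Phi^-$ at every point of $(0,b^-)$. Near $0$ we have $\underline v^-\ge0>L$. By Lemma~\ref{lem:spread}, $\underline v^-\ge L$ on $(0,b^-)$. Lemmas~\ref{lem:extreme} and~\ref{lem:outcome}(i) now give (i).

\item \emph{A rush starts in every open interval $I\subset\mathcal B^-$.} By Baire's theorem, the semicontinuous functions $\Phi^-(\cdot,u)$, $u\in\mathbb Q$, have a common point of continuity $z_0\in I$. By monotonicity, the upper semicontinuous envelope of $\Phi^-$ at $(z_0,u)$ equals $\Phi^-(z_0,u)$ for almost every $u$.

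The function $H^-(z_0,\cdot)$ has a negative minimum at some $w\in(0,L(z_0))$. We have $\Phi^-(z_0,w)\ge w$, since otherwise a slightly smaller $w$ would give a smaller area. Choose $w'\in(w,L(z_0))$ so that $H^-(z_0,u)>H^-(z_0,w)$ for all $u\ge w'$, and choose $\ell>S(z_0)$. Take $\delta$ small, with $S<\ell$ on $N_{2\delta}$. The mirrored Lemma~\ref{lem:bump}, with $a'=a$, gives a function $\psi\ge w$ with $\inf\psi<w'$ such that, for $a\in N_\delta$ and small $\Delta$,
\[
|f|\le S\ \text{ and }\ f\le\psi_a\text{ on }N_{2\delta}\quad\Longrightarrow\quad\min\{\ell,\Phi^-(\cdot,Tf)\}\le\psi_a .
\]
Let $f_a=\min\{S,\psi_a\}$ on $N_{2\delta}$ and $f_a=S$ elsewhere. Since $\Phi^-(\cdot,Tf_a)\le S$, we get $\Phi^-(\cdot,Tf_a)\le f_a$. The iteration from $0$ therefore stays below $f_a$, so $v^-_\Delta\le f_a$ for all $a\in N_\delta$. Hence $\overline v^-<w'<L(z_0)$ on $N_\delta$. Lemma~\ref{lem:outcome}(ii) now applies to a small interval around $z_0$. Letting $I$ approach $b^-$ proves (ii).

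\item \emph{A rush can be held at any open interval $I\subset\mathcal B^-\cap\mathcal B^+$.} Choose $a_1<a_2<z_0$ in $I$, where $a_1$ is a common point of continuity of the functions $\Phi^+(\cdot,u)$, $u\in\mathbb Q$, and $z_0$ is as in step 2. Define
\[
\Phi(z,u)=\begin{cases}\max\{u,L(z)\}&\text{if }z<a_1,\\ \Phi^+(z,u-)&\text{if }a_1\le z<a_2,\\ \Phi^-(z,u)&\text{if }z\ge a_2.\end{cases}
\]
This map is nondecreasing and left continuous in $u$, and lies between $\Phi^-$ and $\max\{u,L\}$. By the closed graph property, it selects a one-period equilibrium payoff for $z\ge a_1$. Iteration from $0$ gives a solution $v_\Delta=\Phi(\cdot,Tv_\Delta)$ with $0\le v_\Delta\le S$.

The function $L$ is a floor for $\Phi$ at $a_1$. Indeed, (F1) is clear, (F3) follows from $\Phi_*\ge\Phi^-$, and (F2) holds because $\Phi_*(a_1,\cdot)=\Phi^+(a_1,\cdot)$ almost everywhere. Since $v_\Delta\ge L$ below $a_1$, Lemma~\ref{lem:spread} gives $\underline v\ge L$ on $(0,a_3)$ for some $a_3\in I$ above $a_1$. By Lemma~\ref{lem:outcome}(i), $Tv_\Delta>L$ on $(0,a_1]$ for small $\Delta$. Thus $v_\Delta=Tv_\Delta$ is a one-period equilibrium payoff there too, and Lemma~\ref{lem:extreme}(i) yields a symmetric Markov equilibrium.

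The barriers $f_a$ of step 2 also work for $\Phi$, provided that $N_{2\delta}$ lies above $a_2$. So nobody invests below $\inf I$. From any lower initial demand, the game ends by $\sup I$, and the payoff lies between $U_{\inf I}-o(1)$ and $U_{\sup I}+o(1)$. These estimates are uniform in the initial demand. Letting $I$ shrink to $b$ slowly enough as $\Delta\to0$ proves (iii).
\end{enumerate}
\end{proof}

\subsection{The case with two technologies}

We now show that even the best symmetric equilibrium can end before $z_P$. Let $K=2$, and suppose that technology 2 is better under simultaneous investment but leaves less to a follower:
\begin{equation}\tag{A3}\label{A3}
C_1<C_2\quad\text{and}\quad F_2<F_1\quad\text{on }(0,\infty).
\end{equation}
Put
\[
\bar q=\frac{L-L_2}{C_2-C_1},\qquad u_k=L-\bar q\,(F_k-C_1),\qquad
\Phi_k(z,u)=u+\frac{(L_k-u)(F_k-u)}{L_k-u+F_k-C_k}.
\]
Then $u_1\le u_2\le L$. Let $u<L$. By \eqref{eq:indiff}, an equilibrium using only $k$ has odds $(L_k-u)/(F_k-C_k)$ and payoff $\Phi_k$. Technology 1 can be used only if $q\le\bar q$, and technology 2 only if $q\ge\bar q$. The first of these equilibria therefore exists exactly when $u\ge u_1$, and the second exactly when $u\le u_2$. Since payoffs are nonincreasing in $q$,
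\begin{equation}\label{eq:branches}
\Phi^+=\begin{cases}\Phi_2&\text{if }u<u_1,\\ \Phi_1&\text{if }u\ge u_1,\end{cases}
\qquad
\Phi^-=\begin{cases}\Phi_2&\text{if }u\le u_2,\\ \Phi_1&\text{if }u>u_2.\end{cases}
\end{equation}
On branch $k$, the difference $\Phi^\pm-u$ has the sign of $F_k-u$. Define
\[
A^\pm(z)=\int_{F_2}^{\min\{L,F_1\}}\big(\Phi^\pm(z,u)-u\big)\,du\quad\text{if }L>F_2,
\]
and $A^\pm(z)=0$ otherwise. These functions are continuous, and $A^-\le A^+$. Where $L>F_2$, the equation $A^\pm(z)=0$ says that the area below the diagonal, due to technology 2, equals the area above it, due to technology 1. Our last condition is that
\begin{equation}\tag{A4}\label{A4}
u_1(z_1)>F_1(z_1)\quad\text{and}\quad A^+<0\text{ on }[z_P,z_1],\quad\text{for some }z_1\ge z_P .
\end{equation}

\begin{theorem}\label{thm:two}
Assume \eqref{A1}--\eqref{A4}. The equation $L=F_2$ has a unique root $\hat z$ in $(0,z_P)$. In $(\hat z,z_P)$, the smallest zero of $A^-$ is $b^-$, and $A^+$ has a largest zero $b^+$. We have $b^-<b^+<z_P$. For every family of symmetric equilibria and every initial demand $z<b^-$:
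\begin{enumerate}
\item[(i)] $U_{b^-}(z)\le\liminf V\le\limsup V\le U_{b^+}(z)<U_{z_P}(z)$.
\item[(ii)] For each $\varepsilon>0$, nobody invests below $b^--\varepsilon$ when $\Delta$ is small, and the game ends by $b^++\varepsilon$.
\item[(iii)] With probability bounded away from $0$, both firms adopt technology 2 on the same date, at a demand where $L_2<L_1$.
\end{enumerate}
Conversely, each point in the closure of $\{b\in(\hat z,z_P):A^-(b)<0<A^+(b)\}$ is the threshold of a family of symmetric Markov equilibria. This includes $b^-$ if $A^-$ changes sign at $b^-$, and $b^+$ if $A^+$ changes sign at $b^+$.
\end{theorem}

\begin{proof}
There are three steps.

\begin{enumerate}
\item \emph{The zeros.} The function $(L-F_2)z^{-\gamma}$ is strictly increasing on $(0,z_P]$ and negative near $0$. It is positive at $z_P$ because $A^+(z_P)\ne0$. This gives $\hat z$. By the definition of $z_P$, we have $L<F_1$ on $(0,z_P)$ and $L_2<L_1$ on $[\hat z,z_P)$. On the latter interval $\bar q>0$, so $u_1<u_2<L$.

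Just above $\hat z$ we thus have $u_2<F_2<L$, so $A^\pm>0$ there. Both functions are negative at $z_P$, so the stated zeros exist. At a zero of either function in $(\hat z,z_P)$, we must have $u_2>F_2$. Then $\Phi^-<u<\Phi^+$ for $\max\{F_2,u_1\}<u<u_2$, and so $A^-<A^+$. In particular, $A^+$ is positive at the smallest zero of $A^-$, which therefore lies below $b^+$.

For $z\le\hat z$, we have $\Phi^\pm>u$ for all $u<L$. For $z\in(\hat z,z_P)$, \eqref{eq:branches} shows that $\Phi^\pm-u$ is positive below $F_2$, negative on a possibly empty interval starting at $F_2$, and then positive up to $L$. Consequently, $H^\pm(z,w)>0$ for all $w<L$ if and only if $A^\pm(z)=H^\pm(z,F_2)>0$. This identifies $b^-$. It also shows that the open set in the converse statement lies in $\mathcal B^-\cap\mathcal B^+$. The converse now follows from Theorem~\ref{thm:general}(iii), using $A^-<A^+$ at $b^\pm$ for its last sentence.

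\item \emph{The rush is unavoidable at $z_1$.} Lemma~\ref{lem:stage}(i) gives $v^+_\Delta\le\max\{Tv^+_\Delta,F_1\}$. Since $F_1$ is $r$-excessive, the argument in \eqref{eq:excessive} gives $v_\Delta^+\le F_1$. Hence $\overline v^+(z_1)<u_1(z_1)$. We have $\Phi^+(z_1,u)<u$ for $F_2<u<u_1$, so the mirrored Lemma~\ref{lem:spread}(i) gives $\overline v^+(z_1)\le F_2(z_1)$.

\item \emph{The rush spreads down to $b^+$.} On $(b^+,z_1]$ we have $A^+<0$, which forces $F_2<u_1\le L$. The difference $\Phi^+-u$ vanishes at $F_2$ and is negative on $(F_2,u_1)$. It is nonnegative for $u_1\le u\le\min\{L,F_1\}$, and nonpositive above $\min\{L,F_1\}$. Since $A^+<0$, its integral over $(F_2,u)$ is negative for every $u>F_2$. Thus $F_2$ is a ceiling for $\Phi^+$ at every point of $(b^+,z_1]$.

By step 2 and Lemma~\ref{lem:spread}, $\overline v^+\le F_2<L$ on this interval. By Lemma~\ref{lem:extreme}, every family then satisfies the hypothesis of Lemma~\ref{lem:outcome}(ii) on each $[b',b'']\subset(b^+,z_P)$. Letting $b''\downarrow b^+$ gives the upper bounds in (i) and (ii). The lower bounds come from Theorem~\ref{thm:general}(i), and $U_{b^+}<U_{z_P}$ by \eqref{A2}. Part (iii) follows from Lemma~\ref{lem:outcome}(iii), since $L_2<L_1$ on $[\hat z,z_P)$.
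\end{enumerate}
\end{proof}

By Remark~\ref{rem:FT}, no point of $[b^-,b^+]$ is a threshold that the symmetric continuous-time strategies can support.

\begin{remark}
Condition \eqref{A4} is automatic if $L=L_2>F_2$ on $[z_P,z_1]$ and $L(z_1)>F_1(z_1)$, since then $u_1=L$. For an example, take $\gamma=2$, $\pi_1=\pi_2=1$, and let $(\mathcal I_k,\theta_k,\xi_k)$ be $(4,\frac34,\frac{13}2)$ for $k=1$ and $(3,\frac13,3)$ for $k=2$. The follower always copies, at the cost $1$ or $2$, which gives \eqref{A1} and \eqref{A3}. For $z\le2$,
\[
F_1=\tfrac14z^2,\quad F_2=\tfrac18z^2,\quad L_1=-4+\tfrac{15}2z-\tfrac{13}4z^2,\quad L_2=-3+4z-\tfrac34z^2 .
\]
Hence $L_1-L_2=(1-z)(\frac52z-1)$, $F_1-L_1=(1-z)(4-\frac72z)$ and $L_2-F_1=(z-1)(3-z)$. It follows that $z_P=1$ and that \eqref{A4} holds with $z_1=2$. Both functions $L_kz^{-2}$ are strictly increasing on $(0,1]$, which gives \eqref{A2}.
\end{remark}

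\subsection{The case with a high monopoly benefit}

Finally, we return to the model of \cite{DS}. There are two technologies with the same $\theta$ and $\xi$, and with $\mathcal I=1$. Each has its high profit rate with probability $\rho$. Only the profit rates differ.

\begin{theorem}\label{thm:DS}
Let $1<\gamma<1+1/\sqrt3$, $0<\rho<1$ and $1<h<1/\rho$. Put $f=1+\rho h^{\gamma-1}(h-1)$. For each $\eta>0$ there is a nonempty open set of values of $\theta$, $\xi$ and the four profit rates on which \eqref{A1}--\eqref{A4} hold, and on which both ratios $U_{b^\pm}/U_{z_P}$ are within $\eta$ of
\begin{equation}\label{eq:ratio}
\frac1f+3(\gamma-1)^2\Big(1-\frac1f\Big).
\end{equation}
In particular, for each $\eta>0$ there are parameters such that every family of symmetric equilibria has $\limsup V\le\eta\,U_{z_P}(z)$ for all $z<b^-$.
\end{theorem}

\begin{proof}
Write $s=\gamma-1$ and $\kappa=1-\theta$. Define $\kappa_0\in(0,1)$ by $\rho h^s+(1-\rho)\kappa_0^s=1$. Let technology 1 pay $h$ or $l$, where $l>0$ is so small that $m_1<1$ and $l^\gamma<\kappa_0^s$. Let technology 2 pay $1$ in both outcomes; we perturb this at the end. We take $\kappa$ close to $\kappa_0$.

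\begin{enumerate}
\item \emph{The payoff functions.} The option to pay $j$ for a profit rate $\pi$ is exercised at $z^*=\gamma j/(s\pi)$. Below $z^*$ its value is $(\pi z/\gamma)(z/z^*)^s$, and $E_z[e^{-r\tau}Z_\tau]=z(z/z^*)^s$ at the exercise time \cite{DP}.

After the outcomes $1$ and $h$, copying is both cheaper and more profitable than the alternative. After the outcome $l$, the option on technology 2 dominates $lz-\kappa$, because $l<1$ and $l^\gamma<\kappa^s$. The follower then adopts technology 2. Put $y=(sz/(\gamma\kappa))^s$. For $y<h^{-s}$ we obtain
\begin{align*}
F_2&=zy/\gamma, & L_2&=z-1+\xi z(1-y),\\
F_1&=f_\kappa F_2, & L_1&=m_1z-1+\xi z(1-e_\kappa y),
\end{align*}
where $f_\kappa=\rho h^\gamma+(1-\rho)\kappa^s$ and $e_\kappa=\rho h^s+(1-\rho)\kappa^s$. At $\kappa_0$ these two numbers equal $f$ and $1$.

For all $z>0$ we have $F_2'=\min\{1,y\}$ and
\[
F_1'=\rho h\min\{1,h^sy\}+(1-\rho)\min\{1,\kappa^sy\}\ge\big(\rho h+(1-\rho)\kappa^s\big)F_2' .
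\]
The last constant exceeds $1$ near $\kappa_0$, since $h>h^s$. Thus $F_1>F_2\ge z-\kappa>C_2>C_1$, which gives \eqref{A1} and \eqref{A3}.

\item \emph{The choice of $\theta$.} Let $\xi\to\infty$. On $(0,2/\xi]$, the functions $L_kz^{-\gamma}$, $L_1-F_1$ and $L_2-(1-1/\xi)F_2$ are strictly increasing for large $\xi$. The last one has a root $\zeta$, continuous in $\kappa$, with $\xi\zeta\to1$ uniformly near $\kappa_0$. We also have
\[
L_1-L_2=z\big(\xi(1-e_\kappa)y-(1-m_1)\big).
\]
The quantity $\xi(1-e_\kappa)y(\zeta)$ vanishes at $\kappa_0$. For fixed $\kappa<\kappa_0$ it grows like $\xi^{1-s}$. We can therefore choose $\kappa=\kappa(\xi)\to\kappa_0$ so that $L_1(\zeta)=L_2(\zeta)$. Then $\bar q=((z/\zeta)^s-1)^+$. For $z\le\zeta$ we have $L=L_2<F_2$, and above $\zeta$ only technology 1 is leader-optimal. Hence $z_P$ is the root of $L_1=F_1$ in $(\zeta,2/\xi)$, and \eqref{A2} holds.

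\item \emph{The areas.} Put $\delta=F_2(\zeta)$, which tends to $0$, and write $z=\zeta(1+\delta t)$ and $a=f-1$. Uniformly for bounded $t\ge0$ we have $zL_k'(z)\to1$, and therefore
\begin{align*}
L_k&=\delta(1-1/\xi)+\delta t(1+o(1)), & \bar q&=\delta st(1+o(1)), & C_k&=-1+o(1),\\
u_k&=L-\delta st(1+o(1)), & F_1&=\delta(f+o(1)), & F_2&=\delta(1+o(1)).
\end{align*}
In particular, $z_P$ corresponds to $t=a+o(1)$. Substituting $u=\delta(1+x)$ in \eqref{eq:branches}, we find that both $\delta^{-3}A^\pm$ converge, locally uniformly in $t$, to
\[
\mu(t)=\int_0^{\min\{t,a\}}(t-x)\big(a\,\mathbf 1_{\{x>(1-s)t\}}-x\big)\,dx .
\]
For $t\le a$ we have $\mu(t)=t^2(3as^2-t)/6$. Since $3s^2<1$, this changes sign at $t^*=3as^2<a$. For $a\le t\le a/(1-s)$, we have $\mu'(t)=a\big(a/2-(1-s^2)t\big)<0$. For larger $t$ the integrand is negative. Hence $\mu<0$ on $(t^*,\infty)$. Any fixed $t_1>a/(1-s)$ gives $u_1>F_1$ for large $\xi$, so \eqref{A4} holds.

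The zeros of $A^\pm$ in $(\hat z,z_P)$ can accumulate only at $t^*$ or at $0$. To exclude $0$, let $t\le a/2$ and $L>F_2$. If $u_2\le F_2$, then $A^->0$. Otherwise we use $L-F_2\le\delta t(1+o(1))$ on the negative part of the area and $F_1-L\ge\delta(a/2+o(1))$ on the positive part. This gives
\[
\delta^{-3}A^-\ge\big(as^2/4+o(1)\big)t^2-\big(1/6+o(1)\big)t^3 .
\]
So $A^+\ge A^->0$ for $t$ below a fixed positive number. Both $b^-$ and $b^+$ thus correspond to $t=t^*+o(1)$. Since $F_1z^{-\gamma}$ is constant in this range,
\[
\frac{U_{b^\pm}}{U_{z_P}}=\frac{L(b^\pm)}{F_1(b^\pm)}\longrightarrow\frac{1+3as^2}{f},
\]
which is \eqref{eq:ratio}.

\item \emph{Openness.} Fix a large $\xi$, and perturb $\theta$, $\xi$ and the profit rates slightly. The follower's choices in step 1 rest on strict inequalities, so they are unchanged. The formulas keep their form, with coefficients that vary continuously. The ratio $F_1/F_2$ changes little, uniformly in $z$. The roots $\hat z$ and $z_P$ are simple. Just above $\hat z$, positivity of $A^\pm$ follows from the strict inequality $u_2<F_2$ at $\hat z$. On any other compact interval where $A^\pm$ has no zero, its sign persists by continuity. Hence \eqref{A1}--\eqref{A4} and the estimate of the ratios hold on an open set.
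\end{enumerate}

For the last claim, take $\gamma$ close to $1$, put $\rho=1/(2h)$ and let $h\to\infty$. Then $f\to\infty$, so \eqref{eq:ratio} is as small as we wish. Theorem~\ref{thm:two}(i) completes the proof.
\end{proof}

As an illustration, let $r=0.05$, $\alpha=0.035$ and $\sigma=0.2$, so that $\gamma=5/4$. With $\rho=1/2$, as in \cite{DS}, and $h=1.8$, the ratio \eqref{eq:ratio} is about $0.74$. On the corresponding open set, every symmetric equilibrium therefore loses about a quarter of the rent equalization payoff in the limit. A sole leader would reject technology 2 throughout $[b^-,z_P]$, and yet its availability causes this loss. The open sets in the proof are narrow, because $\theta$ is chosen to make the two technologies almost equally good for a leader.

\section{Conclusion}\label{sec:concl}

We have studied the symmetric equilibria of a duopoly with a choice of technology as decisions become frequent. With interchangeable technologies, the continuous-time payoff is the correct limit. With different technologies, and under \eqref{A1} and \eqref{A2}, an equal-area rule bounds how early the firms invest from low demand, and the bound is exact under a crossing condition. Under \eqref{A1}--\eqref{A4}, every symmetric equilibrium has earlier investment and lower payoffs in the limit than rent equalization predicts, and the risk of simultaneous investment does not disappear.

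We have not treated asymmetric equilibria. Nor have we determined the best symmetric equilibrium for general payoffs, where more than two regimes may compete.

\begin{thebibliography}{99}

\bibitem{AW} D. G. Aronson and H. F. Weinberger, Multidimensional nonlinear diffusion arising in population genetics, \emph{Adv. Math.} 30 (1978).

\bibitem{BP} G. Barles and B. Perthame, Discontinuous solutions of deterministic optimal stopping time problems, \emph{RAIRO Mod\'el. Math. Anal. Num\'er.} 21 (1987).

\bibitem{BN} H. Berestycki and L. Nirenberg, On the method of moving planes and the sliding method, \emph{Bol. Soc. Brasil. Mat.} 22 (1991).

\bibitem{BFP} K. Burdzy, D. M. Frankel and A. Pauzner, Fast equilibrium selection by rational players living in a changing world, \emph{Econometrica} 69 (2001).

\bibitem{CO} S. Christensen and F. Oli\'u, Symmetric multiplayer preemption games for diffusions with absolutely continuous and singular stopping, arXiv:2612.01589 (2026).

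\bibitem{DS} K. R. Dahl and E. Stokkereit, A duopoly preemption game with two alternative stochastic investment choices, arXiv:1902.11009 (2019).

\bibitem{DJW} M. Dai, Z. Jiang and N. Wang, Strategic real option exercising and second-mover advantage, NBER Working Paper 30150 (2022).

\bibitem{DMV} J.-P. D\'ecamps, T. Mariotti and S. Villeneuve, Irreversible investment in alternative projects, \emph{Econom. Theory} 28 (2006).

\bibitem{DP} A. K. Dixit and R. S. Pindyck, \emph{Investment under Uncertainty}, Princeton University Press (1994).

\bibitem{FMP} D. M. Frankel, S. Morris and A. Pauzner, Equilibrium selection in global games with strategic complementarities, \emph{J. Econom. Theory} 108 (2003).

\bibitem{FT} D. Fudenberg and J. Tirole, Preemption and rent equalization in the adoption of new technology, \emph{Rev. Econom. Stud.} 52 (1985).

\bibitem{Hof} J. Hofbauer, The spatially dominant equilibrium of a game, \emph{Ann. Oper. Res.} 89 (1999).

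\bibitem{NO} M. Nishihara and A. Ohyama, R\&D competition in alternative technologies: a real options approach, \emph{J. Oper. Res. Soc. Japan} 51 (2008).

\bibitem{RS} F. Riedel and J.-H. Steg, Subgame-perfect equilibria in stochastic timing games, \emph{J. Math. Econom.} 72 (2017).

\bibitem{StegSym} J.-H. Steg, Symmetric equilibria in stochastic timing games, arXiv:1507.04797 (2015).

\bibitem{StegDisc} J.-H. Steg, On preemption in discrete and continuous time, \emph{Dyn. Games Appl.} 8 (2018).

\bibitem{THK} J. J. J. Thijssen, K. J. M. Huisman and P. M. Kort, Symmetric equilibrium strategies in game theoretic real option models, \emph{J. Math. Econom.} 48 (2012).

\bibitem{WKN} M.-H. Wang, M. Kot and M. G. Neubert, Integrodifference equations, Allee effects, and invasions, \emph{J. Math. Biol.} 44 (2002).

\end{thebibliography}

\end{document}
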